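# SIMULATION OPTIMIZATION BY REUSING ALL PAST REPLICATIONS: HOW FAR CAN THE ITERATES GO?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic gradient descent can save simulation effort by reweighting the replications of earlier iterations, and existing guarantees improve as more replications are reused. We ask how long the method takes to move a given distance. For Gaussian inputs and bounded positive rewards, we show that $n$ iterations with full reuse move the solution by at most a power of $\log n$, in every fixed dimension. In one dimension we determine the travel time. On a strongly convex quadratic, covering $D$ standard deviations takes $\exp(\Theta((D\log D)^{2/3}))$ replications, whereas polynomially many suffice without reuse. For shallower objectives we also find the exact constant in the exponent. With a finite reuse window, the travel time on the quadratic is polynomial if and only if the window is.

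## 1 INTRODUCTION

Many simulation optimization problems have the form
$$\min_{\theta\in\Theta}H(\theta)=\mathbb E_{\xi\sim f(\cdot;\theta)}[h(\xi)],\tag{1}$$
where each evaluation of $h$ costs one replication. Likelihood ratios allow a replication run at one solution to be used at another (Rubinstein and Shapiro 1990; Feng and Staum 2017). Stochastic gradient descent with reuse (RSGD) averages the reweighted gradients of the last $K$ iterations. The case $K=1$ is the vanilla method (VSGD).

Because each iterate depends on earlier outputs, the reweighted estimator is biased (Eckman and Feng 2018). Liu and Zhou (2020) showed that for fixed $K$ this bias leaves the limit ODE unchanged, and that reuse lowers the conditional variance. Their variance bound favors keeping every replication, though they caution that distant iterates may inflate the total variance. Full reuse was the best choice in their experiment, a Gaussian quadratic started two standard deviations from its minimizer.

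What happens when the start is $D$ standard deviations away? A limit ODE does not say when its approximation takes effect. Static importance sampling does not answer the question either. Reweighting across distance $D$ has variance $e^{D^2}-1$ and needs about $e^{D^2/2}$ samples (Chatterjee and Diaconis 2018), but RSGD collects fresh samples along the way.

In this paper, we answer the question for negative $h$, that is, for the maximization of a positive reward. Theorem 1 shows that full reuse confines the iterates to a ball of polylogarithmic radius, whatever the shape of the objective. Theorem 2 concerns a one-dimensional slope of size $\eta$. It shows that the time $T$ needed to cover distance $D$ satisfies
$$\log T\approx\tfrac12\big(3D\log(1/\eta)\big)^{2/3}.$$
The approximation holds within a factor $(3/2)^{2/3}+o(1)$, and it is asymptotically exact when $\log(1/\eta)/\log D\to\infty$. Theorem 3 treats finite windows. The slowdown occurs because old replications typically assign the value zero to places beyond their reach, so the estimated reward drops in the direction of progress.

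The closest earlier results are the following. Lin, Wang, and Zhou (2024) study asymptotic convergence and local rates for natural policy gradient with reuse. Montenegro et al. (2025) prove finite-time bounds for corrected weights, with the best rate attained at full reuse. They assume bounded weight variance, and in our setting that variance grows like $e^{D^2}$. Zheng et al. (2026) select which samples to reuse, and Ying et al. (2023) show that reuse overestimates the objective. Swaminathan and Joachims (2015) observed, for a fixed data set, that maximizing an importance-weighted positive reward favors solutions with large total weight. Our results quantify what this effect does to a search that generates its own data. We are not aware of earlier lower bounds on the travel time of RSGD.

## 2 PROBLEM AND ALGORITHM

Let $\Theta\subseteq\mathbb R^d$ be closed and convex, and let $f(\cdot;\theta)$ be the density of $\mathcal N(\theta,I_d)$. Write $r=-h$ and $R=-H$. Replication $m$ uses $\xi_m=\theta_m+Z_m$, where $Z,Z_1,Z_2,\dots$ are independent standard normal vectors. Its reweighted output at a point $y$ is
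$$X_m(y)=r(\xi_m)\frac{f(\xi_m;y)}{f(\xi_m;\theta_m)}=r(\xi_m)\,W_m\,e^{-|\xi_m-y|^2/2},\qquad W_m=e^{|Z_m|^2/2}.$$
Given $\theta_1\in\Theta$ and a window $K\in\{1,2,\dots,\infty\}$, put $K_n=\min(n,K)$. The RSGD update of Liu and Zhou (2020) is
$$\theta_{n+1}=\operatorname{Proj}_\Theta\Big(\theta_n+\frac{\alpha_n}{K_n}\sum_{m=n-K_n+1}^{n}\nabla X_m(\theta_n)\Big).\tag{2}$$
The index $n$ counts replications. Batches of a fixed size $B$ are included: replace $K$ by $KB$ and set $\alpha_n=0$ unless $B$ divides $n$.

*Full reuse* means $K=\infty$. In that case (2) is a projected ascent step of size $\alpha_n/n$ on
$$S_n=X_1+\dots+X_n.$$

Let $\mathbb E_m$ denote expectation given $Z_1,\dots,Z_{m-1}$. For a deterministic $y$ we will use the change of measure $\mathbb E_m[X_m(y)\psi(\xi_m)]=\mathbb E[r(y+Z)\psi(y+Z)]$ and the identity $\nabla R(y)=\mathbb E[r(y+Z)Z]$.

## 3 TRAVEL TIME ANALYSIS

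We first prove a speed limit in any dimension. We then obtain two-sided bounds in one dimension, and finally turn to finite windows. Except in Section 3.3 and Section 4, we take $K=\infty$.

### 3.1 A Polylogarithmic Speed Limit

**Assumption 1.** There are constants $\kappa,A\ge1$ and $\gamma\in(0,1/2]$ such that:

- (a) $r$ is measurable and $1\le r\le\kappa$.
- (b) The step sizes are deterministic and $0\le\alpha_n\le An^{-\gamma}$.
- (c) $\sum_{j=n}^{2n-1}\alpha_j\ge n^\gamma/A$ for $n\ge A$.

Every sequence $\alpha_n=an^{-p}$ with $a>0$ and $0<p<1$ qualifies. Part (c) is used only for upper bounds on travel times, so the lower bounds also cover $\alpha_n=a/n$.

The function $e^{-|x|^2/2}$ and its first two derivatives have norm at most one. Therefore
$$X_m(y),\ |\nabla X_m(y)|,\ \|\nabla^2X_m(y)\|\ \le\ \kappa W_m\quad\text{for all }y.\tag{3}$$

**Theorem 1.** *Under Assumption 1(a,b), full reuse satisfies*
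$$|\theta_n-\theta_1|\le\Lambda\,(\log n)^{(d+3)/2}\quad\text{for all }n\ge2.$$
*The random variable $\Lambda$ is almost surely finite and depends only on $(Z_m)$, $d$, $\kappa$, $A$ and $\gamma$.*

*Proof.* We first show that the iterate always lies where the replications have large total weight. The argument is a gradient version of the "be the leader" induction (Kalai and Vempala 2005).

**Lemma 1.** *There is an almost surely finite $\nu$, depending only on $(Z_m),\kappa,A,\gamma$, such that for all $n\ge\nu$,*
$$\kappa\sum_{m\le n}W_m\le n^{1+\gamma/2},\qquad An^{-\gamma/2}\le1,\qquad S_n(\theta_{n+1})\ge\sum_{m=\nu}^nr(\xi_m).$$

The proof is in Appendix A.1. Let $n\ge n_*=\max(2\nu,4)$, so that $S_n(\theta_{n+1})\ge n/2$. Call $m\le n$ *near* if $|\xi_m-\theta_{n+1}|\le2\sqrt{\log n}$. The other indices contribute at most $n^{1+\gamma/2}n^{-2}\le n/4$ to $S_n(\theta_{n+1})$. Hence the $W_m$ of the near indices sum to at least $n/(4\kappa)$.

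Let $p$ be the smallest near index. Since $W_p\le n^2$, we have $|Z_p|\le2\sqrt{\log n}$. Thus
$$|\theta_{n+1}-\theta_p|\le4\sqrt{\log n},\qquad\sum_{m=p}^n\min(1,W_m/m)\ge\frac1{4\kappa}.$$
Repeat this with $p$ in place of $n+1$ until the index is at most $n_*$. The index intervals obtained are disjoint, so there are at most $4\kappa Q_n$ of them, where $Q_n=\sum_{m\le n}\min(1,W_m/m)$. By (3), the first $n_*$ iterates lie within $An_*^3$ of $\theta_1$. Consequently
$$|\theta_{n+1}-\theta_1|\le An_*^3+16\kappa Q_n\sqrt{\log n}.$$

The chi-square tail gives $\mathbb P(W_1>t)=O(t^{-1}(\log t)^{d/2-1})$, and integration gives
$$\mathbb E\min(W_1,t)=O((\log t)^{d/2}).\tag{4}$$
So $\mathbb EQ_n=O((\log n)^{d/2+1})$. The summands of $Q_n$ are independent, with variances $O((\log m)^{d/2}/m)$. Kolmogorov's strong law with normalization $(\log n)^{d/2+1}$ now gives $Q_n=O((\log n)^{d/2+1})$ almost surely. □

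### 3.2 The Travel Time in One Dimension

We now consider a family of problems indexed by $D\to\infty$, with $\kappa,A,\gamma$ fixed. An event holds *with high probability* (w.h.p.) if its probability tends to one. All inequalities below are meant for large $D$.

**Assumption 2.** We have $d=1$, and $\Theta$ is a closed interval that contains $[0,D]$ and has left endpoint $\theta_1=0$. For some $\eta=\eta(D)>0$,
$$\eta\le R'\le\kappa\eta\ \text{ on }[-1,D+1],\qquad\ell:=\log(1/\eta)=D^{o(1)}.$$

Since $1\le R\le\kappa$, we have $\eta\le\kappa/D$, and so $\ell\ge\log D-\log\kappa$. Let $T_K$ be the first $n$ with $\theta_n\ge D$ under window $K$, and put $T=T_\infty$.

**Theorem 2.** *Under Assumptions 1 and 2, for every $\varepsilon\in(0,1)$, w.h.p.*
$$\frac{1-\varepsilon}2\Big[3D\big(\ell-\tfrac13\log D\big)\Big]^{2/3}\le\log T\le\frac{1+\varepsilon}2\big[3D\ell\big]^{2/3}.$$
*In particular, $\log T$ has order $(D\ell)^{2/3}$. If $\ell/\log D\to\infty$, then $\log T/(3D\ell)^{2/3}\to1/2$ in probability.*

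The following picture motivates the proof. A group of $n$ replications run near one point estimates $R$ well up to distance
$$\lambda_n=\sqrt{2\log n}$$
and contributes almost nothing farther out. This puts a drop of height about $n$ into the estimated reward. Each later replication adds a slope of about $\eta$, so about $n/\eta$ of them are needed to pass the drop. Each advance by $\lambda_n$ therefore adds $\ell$ to $\log n$, which leads to $\lambda_T^3\approx3D\ell$.

*Proof.* Set
$$n_0=\lceil e^{D^{0.1}}\rceil,\quad n_1=\lceil e^{D^{0.3}}\rceil,\quad N=\lceil e^{(3D\ell)^{2/3}}\rceil,\quad\bar T=\min(T-1,N),\quad\delta=D^{-0.1}.$$
Then $\lambda_N=D^{1/3+o(1)}$. Both $D$ and $1/\eta$ are $n^{o(1)}$, uniformly over $n\ge n_0$. Let $\tau(y)$ be the first $n$ with $\theta_n\ge y$.

We use three lemmas, proved in Appendices A.3–A.5. The first says that the iterates essentially never retreat.

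**Lemma 2.** *W.h.p., $\theta_n\ge\theta_m-1/D$ whenever $n_1\le m\le n\le\bar T$.*

The second says that multiplying the budget by $O(1/\eta)$ usually buys one advance.

**Lemma 3.** *Fix $\beta\in(0,1)$. Let $J=\lceil40\kappa/\eta\rceil$ and $u_i=n_1(2J)^i$. W.h.p.,*
$$\theta_{u_{i+1}}\ge\theta_{u_i}+\beta\lambda_{u_i}-2$$
*for all but at most $2D^{0.45}$ of the indices $i\ge0$ with $u_{i+1}\le\bar T$.*

The third says that a factor of order $1/(\eta\lambda_N)$ is necessary.

**Lemma 4.** *W.h.p., all but $o(D)$ of the integers $y\in[0,D]$ have the following property: if $\tau(y)\le N$, then*
$$\tau\big(y-\lambda_{\tau(y)}\big)\le20\kappa\eta\lambda_N\,\tau(y).\tag{5}$$

*Upper bound.* Choose $\beta<1$ with $\beta(1+\varepsilon)^{3/2}>1$. Let $k$ be the largest index with $\log u_k\le(1+\varepsilon)(3D\ell)^{2/3}/2$. Then $u_k\le N$. Since $\log(2J)=\ell+O(1)$, we also have $2k\ell\sim(1+\varepsilon)(3D\ell)^{2/3}$.

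Suppose that $T>u_k$. Sum the bounds of Lemma 3, using Lemma 2 at the exceptional indices. As $\log u_i\ge i\ell$,
$$\theta_{u_k}\ge\beta\sum_{i<k}\sqrt{2i\ell}-2k-2D^{0.45}\lambda_N=\beta\frac{(2k\ell)^{3/2}}{3\ell}-o(D)>D.$$
This contradicts $T>u_k$.

*Lower bound.* We may assume $T\le N$. Put
$$\ell'=-\log(20\kappa\eta\lambda_N)\sim\ell-\tfrac13\log D.$$
Call an integer in $[0,D]$ *good* if it satisfies (5). Let $y_0$ be the largest good integer. Let $y_{i+1}$ be the largest good integer not exceeding $y_i-\lambda_{\tau(y_i)}$, as long as one exists.

By (5), $\log\tau(y_i)\le\log T-i\ell'$, so the sequence has at most $1+\log N=o(D)$ terms. The intervals $(y_i-\lambda_{\tau(y_i)},y_i]$ cover all good integers. Therefore
$$D-o(D)\le\sum_{i\ge0}\sqrt{2(\log T-i\ell')_+}\le\lambda_N+\frac{(2\log T)^{3/2}}{3\ell'}.$$
Rearranging gives the lower bound. □

**Remark 1.** When $\eta$ has order $1/D$, Theorem 2 says that $D$ has order $(\log T)^{3/2}/\log\log T$. Hence for $d=1$ the exponent $2$ in Theorem 1 cannot be replaced by any number below $3/2$.

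### 3.3 Finite Windows

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $K=K(D)$ be finite. Then w.h.p. $T_K\le2\lceil(K/\eta)^{5/\gamma}\rceil$. Moreover, there are constants $c,C>0$ such that, if $K\ge1/\eta$, then w.h.p.*
$$c\min\{\log K,(D\ell)^{2/3}\}\le\log T_K\le C\min\{\log K,(D\ell)^{2/3}\}.$$

*Proof.* Put $n=\lceil(K/\eta)^{5/\gamma}\rceil$ and $\Delta=n^{-\gamma/2}$. In one dimension $\mathbb P(W_1>t)\le1/t$. So w.h.p. $|Z_m|\le2\sqrt{\log n}$ for all $m\le2n$, and $W_m\le K/\eta$ for $n-2K<m\le n$.

We claim that $|\theta_{j+1}-\theta_j|\le\Delta/K$ for $n-K\le j<2n$. For $j<n$, (3) bounds the step by $\alpha_j\kappa K/\eta\le\Delta/K$. For $j\ge n$, induction gives $|\theta_j-\theta_m|\le\Delta$ for every $m$ in the window. Hence
$$X_m'(\theta_j)=r(\xi_m)Z_m+O(\Delta\log n),\tag{6}$$
and the step is $O(\alpha_j\sqrt{\log n})\le\Delta/K$. This proves the claim.

Let $a=\sum_{j=n}^{2n-1}\alpha_j\ge n^\gamma/A$. If $T_K>2n$, the projection never decreases an iterate up to time $2n$. Then (6) gives
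$$D>\theta_{2n}\ge\sum_{m<2n}c_mr(\xi_m)Z_m-o(\eta a),$$
where the $c_m\in[0,A]$ are deterministic and sum to $a$.

On this event $\mathbb E_m[r(\xi_m)Z_m]=R'(\theta_m)\ge\eta$. The martingale part of the sum has variance at most $\kappa^2Aa=o(\eta^2a^2)$. So, outside an event of vanishing probability, $T_K>2n$ implies $D>\eta a/2$. This is false for large $D$, and the first assertion follows.

The runs with windows $K$ and $\infty$ agree through time $K$. Thus $T_K\ge\min(K,T)$, and $T_K=T$ if $T\le K$. Theorem 2 now gives the lower bound, and also the upper bound when $K\ge N$. For $K<N$, use the first assertion. □

## 4 A QUADRATIC EXAMPLE

Let $\Theta=[0,4D]$, $\theta_1=0$, and
$$h(\xi)=\frac{(\xi-2D)^2}{b}-2,\qquad b\ge16D^2,\quad\log b=D^{o(1)}.$$
Up to a translation, a scale factor and an additive constant, this is the test function of Eckman and Feng (2018) and Liu and Zhou (2020). The minimizer is $2D$, so $T_K$ is the time needed to halve the initial error.

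To check the assumptions, cap $(\xi-2D)^2$ at $16D^2$. Then $1\le r\le2$, and $R'(\theta)=2(2D-\theta+o(1))/b$ on $[-1,D+1]$. Assumptions 1(a) and 2 hold with $\eta=D/b$ and $\kappa=5$. W.h.p. $|Z_m|\le2D$ for all $m\le e^D$, in which case the cap has no effect up to time $e^D$. The theorems therefore apply to the uncapped quadratic.

For $b=16D^2$, VSGD halves the error in polynomially many replications, while full reuse satisfies, w.h.p.,
$$\frac{1-\varepsilon}2(2D\log D)^{2/3}\le\log T_\infty\le\frac{1+\varepsilon}2(3D\log D)^{2/3}.$$
By Theorem 3, $T_K$ is polynomial in $D$ exactly when $K$ is. If instead $\log b/\log D\to\infty$, then $\log T_\infty\sim\frac12(3D\log b)^{2/3}$ in probability.

These asymptotics for $\log T_\infty$ are the same for every fixed batch size and every step size sequence allowed by Assumption 1.

## 5 CONCLUSION

With Gaussian inputs and positive rewards, reusing all past replications can turn a polynomial travel time into a stretched exponential one. A window of polynomial length avoids this. The result is consistent with the fixed-window theory of Liu and Zhou (2020), and it identifies a cost of long windows that neither the limit ODE nor the conditional variance shows.

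Some questions remain open. For slopes of order $1/D$, our two constants differ by the factor $(3/2)^{2/3}$. For $d\ge2$ we prove only the speed limit. Constant step sizes, positive $h$, and normalized weights are not covered.

## A APPENDICES

### A.1 Proof of Lemma 1

For $p=1/(1+\gamma/4)<1$ we have $\mathbb EW_1^p<\infty$. By the strong law,
$$\sum_{m\le n}W_m\le\Big(\sum_{m\le n}W_m^p\Big)^{1/p}=O(n^{1+\gamma/4})\quad\text{almost surely}.$$
Let $\nu$ be the first time from which the first two inequalities of the lemma always hold. For $n\ge\nu$, (3) gives
$$\frac{\alpha_n}{n}\sup_y\|\nabla^2S_n(y)\|\le1,\qquad|\theta_{n+1}-\theta_n|\le An^{-\gamma/2}.\tag{7}$$
A projected ascent step of size at most $1/L$ does not decrease a function with $L$-Lipschitz gradient. Hence
$$S_n(\theta_{n+1})\ge S_n(\theta_n)=S_{n-1}(\theta_n)+r(\xi_n).$$
Induction and $S_{\nu-1}\ge0$ finish the proof. □

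### A.2 Auxiliary Estimates

From here on we use the setting and notation of Theorem 2.

We need a standard form of the inequality of Freedman (1975). Let $U_m$ be adapted, with $|U_m|\le q$ for a constant $q$, and let $s>0$. With probability at least $1-e^{-s}$,
$$\sum_{m\le n}(U_m-\mathbb E_mU_m)\le sq+\frac1q\sum_{m\le n}\mathbb E_mU_m^2\quad\text{for all }n.\tag{8}$$
Indeed, $e^x\le1+x+x^2$ on $[-1,1]$. So the exponential of $\sum_{m\le n}[(U_m-\mathbb E_mU_m)/q-\mathbb E_mU_m^2/q^2]$ is a supermartingale, and the maximal inequality applies.

Call $m\in[n_0,N]$ an *outlier* if $W_m>\delta m$. Equivalently, $|Z_m|>\rho_m:=\sqrt{2\log(\delta m)}$.

**Lemma 5.** *W.h.p. the following hold.*

- *(i) We have $\nu\le n_0$ and $\theta_{n_0}\le D^{1/4}$. Also $\theta_n<D^{0.7}$ for $n\le n_1^2$, and $|\theta_{n+1}-\theta_n|\le n^{-\gamma/3}$ for $n\ge n_0$.*
- *(ii) For all $n\le N$, $\sum_{m\le n}W_m\le D^2n$. Hence $S_n,|S_n'|,|S_n''|\le\kappa D^2n$.*
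- *(iii) There are at most $D^{0.45}$ outliers.*
- *(iv) For all $n\ge n_0$, $\sum_{m\le n}R(\theta_m)\le\sum_{m\le n}r(\xi_m)+\eta n$.*

*Proof.* (i) The laws of $\nu$ and $\Lambda$ do not depend on $D$, so w.h.p. $\nu\le n_0$ and $\Lambda\le D^{0.04}$. Apply Theorem 1 and (7).

(ii) W.h.p. $W_m\le N^2$ for all $m\le N$. By (4),
$$\mathbb E\sum_{m\le N}\min(W_m,N^2)/m=O((\log N)^{3/2})=D^{1+o(1)}.$$
Markov's inequality gives $\sum_{m\le N}W_m/m\le D^2$ w.h.p., which implies (ii).

(iii) The expected number of outliers is at most
$$\sum_{m=n_0}^N(\delta m\rho_m)^{-1}=O(\lambda_N/\delta)=D^{13/30+o(1)}=o(D^{0.45}).$$

(iv) By Azuma's inequality, the failure probability is at most $\sum_{n\ge n_0}e^{-\eta^2n/(2\kappa^2)}=o(1)$. □

Below, (i)–(iv) refer to this lemma. We apply concentration inequalities unconditionally and then intersect with its event.

The next lemma says that replications within reach of a point contribute a positive slope there. It is uniform in the point and in the time interval, so both may depend on the trajectory.

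**Lemma 6.** *Fix $\beta\in(0,1)$ and $\chi>2\beta-\beta^2$. W.h.p., the following holds for all $n_0\le u\le v\le N$ and all $y\in[-1,D+1]$. If $|\theta_m-y|\le\beta\lambda_v$ for $u<m\le v$, then*
$$S_v'(y)\ge S_u'(y)+\eta(v-u)/2-v^\chi.$$

*Proof.* Choose $\beta<\beta'<1<\zeta$ with $\chi':=2\beta'\zeta-\beta'^2<\chi$. Since $\sum_m\max(m,n_0)^{-\zeta^2}\to0$, w.h.p. $\max_{m\le v}|Z_m|\le\zeta\lambda_v$ for all $v\ge n_0$.

Fix $u,v,y$. For $u<m\le v$, put $t_m=y-\theta_m$ and
$$U_m=X_m'(y)\,\mathbf 1\{|t_m|\le\beta'\lambda_v,\ |Z_m|\le\zeta\lambda_v\}.$$
The likelihood ratio is $\exp(t_mZ_m-t_m^2/2)$, which is at most $v^{\chi'}$ on the indicated event. So $|U_m|\le M:=2\kappa\zeta\lambda_vv^{\chi'}$.

The change of measure gives $\mathbb E_m|U_m|\le\kappa$, and hence $\mathbb E_mU_m^2\le\kappa M$. When $|t_m|\le\beta'\lambda_v$, it also gives
$$\mathbb E_mU_m\ge R'(y)-\kappa\,\mathbb E\big[|Z|;\,|Z|>(1-\beta')\lambda_v\big]\ge\eta-\kappa v^{-(1-\beta')^2}\ge3\eta/4.$$

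Apply (8) to $-U_m$ with $q=4\kappa M/\eta$ and $s=(\log v)^2$. Outside an event of probability $e^{-s}$, if all $|t_m|\le\beta'\lambda_v$, then
$$\sum_{u<m\le v}U_m\ge\eta(v-u)/2-v^{\chi'+o(1)}.$$
Take a union bound over $u$, $v$, and $y$ in a $v^{-2}$-net of $[-1,D+1]$. The total failure probability is $\sum_{v\ge n_0}O(Dv^3)e^{-(\log v)^2}=o(1)$.

If an arbitrary $y$ satisfies the hypothesis with $\beta$, its nearest net point satisfies it with $\beta'$. By (ii), moving to that point changes $S_v'-S_u'$ by at most one. □

### A.3 Proof of Lemma 2

We use Lemma 6 with $\beta=\gamma/10$ and $\chi=\gamma/4$.

*Step 1: a point of nonnegative slope acts as a barrier.* Suppose that $n_0\le u\le v\le\bar T$, that $S_u'(\theta_u)\ge0$, and that $\theta_n\le\theta_u+1$ for $n\in[u,v]$. We show that $\theta_v\ge\theta_u-1/u$.

Define $z_u=\theta_u$ and
$$z_{n+1}=z_n-2Au^{\chi-\gamma-1}\,\mathbf 1\{n-u<u^{2\chi}\}.$$
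The total decrease is at most $4Au^{3\chi-\gamma-1}\le1/u$. It therefore suffices to prove $\theta_n\ge z_n$ by induction.

Assume this up to time $n<v$. Then $\theta_u,\dots,\theta_n$ lie within $2$ of $z_n$. By (ii), $S_u'(z_n)\ge-\kappa D^2\ge-n^\chi$. Lemma 6 gives
$$S_n'(z_n)\ge\eta(n-u)/2-2n^\chi.$$
The right side is always at least $-2n^\chi$. It is nonnegative once $n-u\ge u^{2\chi}$, as one sees by treating $n\le2u$ and $n>2u$ separately. Thus $z_n+\alpha_nS_n'(z_n)/n\ge z_{n+1}$.

By (7), the map $z\mapsto z+\alpha_nS_n'(z)/n$ is nondecreasing. So the unprojected update of $\theta_n$ is at least $z_{n+1}$. Projection preserves this bound because $z_{n+1}\le\theta_u\in\Theta$.

*Step 2: some $u_*\in[n_0,n_1]$ has $S_{u_*}'(\theta_{u_*})\ge0$.* Otherwise $\theta_n$ is nonincreasing on $[n_0,n_1]$, and by (i) it stays in $[0,D^{1/4}]$.

Let $I=\lceil\eta^{-4}\rceil$. Since $n_0I^{D^{1/4}+2}\le n_1$, there are $u=n_0I^i$ and $v=Iu\le n_1$ with $\theta_u-\theta_v\le1$. Lemma 6 and (ii) then give
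$$S_v'(\theta_v)\ge-\kappa D^2u+\eta(v-u)/2-v^\chi>0,$$
a contradiction.

*Step 3.* Let $n_1\le m\le n\le\bar T$, and let $j$ be the first maximizer of $\theta$ on $[u_*,n]$. If $j=u_*$, put $u=u_*$. Otherwise put $u=j-1$; then $\theta_j>\theta_u$ forces $S_u'(\theta_u)>0$.

In both cases $\theta_j\le\theta_u+n_0^{-\gamma/3}$, so Step 1 applies on $[u,n]$. It gives
$$\theta_n\ge\theta_j-n_0^{-\gamma/3}-1/n_0\ge\theta_m-1/D.\qquad\square$$

### A.4 Proof of Lemma 3

Call $i$ exceptional if $(u_i/D^2,u_i]$ contains an outlier. Since $2J\ge D$, each outlier makes at most two indices exceptional. By (iii), there are at most $2D^{0.45}$ such indices.

We first bound the slope contributed by old replications. For each $u=u_i\le N$ and each $y$ in a $D^{-2}$-net of $[0,D]$, apply (8) with
$$U_m=|X_m'(y)|\,\mathbf 1\{W_m\le\delta u\},\qquad q=\kappa\delta u,\qquad s=1/\delta.$$
Here $\mathbb E_mU_m\le\kappa$ and $\mathbb E_mU_m^2\le\kappa q$. So $\sum_{m\le u}U_m\le3\kappa u$ for all these pairs, except with probability $O(D^3\log N)e^{-1/\delta}=o(1)$.

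If $i$ is not exceptional, the indicator removes only indices $m\le u/D^2$. By (ii), these contribute at most $\kappa u$, and passing from the net to $[0,D]$ costs at most another $\kappa u$. Hence
$$|S_u'|\le5\kappa u\quad\text{on }[0,D].$$

Now let $u=u_i$, where $i$ is not exceptional and $2Ju\le\bar T$. Suppose that $\theta_n\le\theta_u+\beta\lambda_u-1$ throughout $[u,2Ju]$. By Lemma 2, these iterates lie within $\beta\lambda_u$ of one another.

Use Lemma 6 with some $\chi\in(2\beta-\beta^2,1)$. For $Ju\le n<2Ju$,
$$S_n'(\theta_n)\ge-5\kappa u+\eta(n-u)/2-n^\chi\ge\eta n/4.$$
These steps move to the right and end below $D$, so the projection is inactive. By Assumption 1(c), their total length is at least $\eta(Ju)^\gamma/(4A)>D$, which is impossible.

Thus some iterate in $[u,2Ju]$ exceeds $\theta_u+\beta\lambda_u-1$. Lemma 2 completes the proof. □

### A.5 Proof of Lemma 4

Put $w=\sqrt{8\ell}$, so that $e^{-w^2/2}=\eta^4$. Call an integer $y\in[D^{0.7},D]$ *admissible* if $|\xi_m-y|>w$ for every outlier $m$. By (iii), all but $o(D)$ integers in $[0,D]$ are admissible. We prove (5) for admissible $y$ by showing that little expected weight can be missing at $y$ when the iterate arrives there.

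*Step 1: one replication.* For a deterministic integer $y\in[0,D]$ and $n_1\le m\le N$, define
$$\tilde X_m=X_m(y)\,\mathbf 1\{|Z_m|\le\rho_m\},\qquad t_m=|y-\theta_m|,$$
$$x_m=(\rho_m-t_m)_+,\qquad e_m=e^{-x_m^2/2},\qquad p_m=\bar\Phi(\rho_m-t_m),$$
where $\bar\Phi$ is the standard normal tail. The quantities $t_m,x_m,e_m,p_m$ are predictable. We claim that, for an absolute constant $C$,
$$\tilde X_m\le\kappa\delta me_m,\qquad\mathbb E_m\tilde X_m^2\le\kappa^2(\delta me_m^2+\sqrt m),\qquad e_m\le Cwp_m+\eta.\tag{9}$$

Write $t=t_m$ and $\rho=\rho_m$. The truncated likelihood ratio is at most $e^{t\rho-t^2/2}=\delta me^{-(\rho-t)^2/2}$, which gives the first bound. Its second moment is at most $e^{t^2}\bar\Phi(2t-\rho)$, and there are three cases.

- If $t\le\rho/2$, this is at most $e^{\rho^2/4}\le\sqrt m$.
- If $\rho/2<t\le\rho$, it is at most $e^{t^2-(2t-\rho)^2/2}=\delta me^{-(\rho-t)^2}=\delta me_m^2$.
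- If $t>\rho$, the same calculation bounds it by $\delta m$, and $e_m=1$.

The third bound in (9) follows from $\bar\Phi(x)\ge ce^{-x^2/2}/(1+x)$ when $x_m\le w$, and from $e_m\le\eta^4$ otherwise.

Next, if $0\le\theta_m<y$, then
$$R(\theta_m)-\mathbb E_m\tilde X_m\ge p_m/2-2\kappa\eta\lambda_N.\tag{10}$$
To see this, note that $\mathbb E_m\tilde X_m=\mathbb E[r(y+Z);\,|Z+t|\le\rho]$. If $t\le2\lambda_N$, this is at most $R(y)-p_m\le R(\theta_m)+2\kappa\eta\lambda_N-p_m$. If $t>2\lambda_N$, it is at most $\kappa\bar\Phi(\lambda_N)\le1/2$, whereas $R(\theta_m)\ge1$.

*Step 2: the fluctuation is smaller than the missing weight.* Apply (8) to $U_m=\tilde X_m\mathbf 1\{\kappa\delta me_m\le q\}$ with $s=3\log D$. Do so for every integer $y\in[0,D]$ and every $q=2^j$ with integer $j\in[0,D]$. W.h.p. all these inequalities hold simultaneously.

Fix an admissible $y$ with $\tau(y)\le N$, and put $n=\tau(y)-1$. By (i), $n_1^2\le n\le\bar T$. In the rest of the proof, sums run over $n_1\le m\le n$. Let
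$$P=\sum p_m,\qquad V=2\sum e_m+\eta n.$$

For $n_1\le j\le m\le n$, Lemma 2 and $\rho_j\le\rho_m$ give $x_j\le x_m+1/D$. As $x_m\le\lambda_N=o(D)$, it follows that $e_j\ge e_m/2$. Summing over $j$ and using $n_1\le\eta n$, we get $me_m\le V$. By (9),
$$\kappa\delta me_m\le\kappa\delta V,\qquad\sum\mathbb E_m\tilde X_m^2\le\kappa^2(\delta V^2/2+n^{3/2})\le\kappa^2\delta V^2.$$

Since $\eta n\le V\le3N$, one of the chosen values of $q$ lies in $[\sqrt\delta V,2\sqrt\delta V]$. For this $q$ we have $U_m=\tilde X_m$ for all $m\in[n_1,n]$. Therefore
$$\sum(\tilde X_m-\mathbb E_m\tilde X_m)\le(6\log D+\kappa^2)\sqrt\delta\,V\le P/4+\eta n.\tag{11}$$
The last inequality uses $V\le2CwP+3\eta n$ and $\sqrt\delta\,w\log D\to0$.

*Step 3: comparison with Lemma 1.* Lemma 1, (i) and (iv) give
$$\sum R(\theta_m)\le S_n(\theta_{n+1})+\kappa n_0+\eta n.$$
We bound $S_n(\theta_{n+1})$ by $\sum\tilde X_m$ plus three errors, each controlled by (ii).

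- Since $\theta_n<y\le\theta_{n+1}$, replacing $\theta_{n+1}$ by $y$ costs at most $\kappa D^2n^{1-\gamma/3}$.
- The indices below $n_1$ contribute at most $\kappa D^2n_1$.
- Since $y$ is admissible, the outliers contribute at most $\kappa D^2n\eta^4$.

These errors and $\kappa n_0$ are all $o(\eta n)$. Thus $\sum R(\theta_m)\le\sum\tilde X_m+2\eta n$. Combining this with (10) and (11) gives
$$P/2-2\kappa\eta\lambda_Nn\le P/4+3\eta n,$$
so $P\le9\kappa\eta\lambda_Nn$.

Finally, every $m$ with $n_1\le m<\tau(y-\lambda_{\tau(y)})$ has $t_m>\lambda_{\tau(y)}\ge\rho_m$, and hence $p_m\ge1/2$. Therefore
$$\tau(y-\lambda_{\tau(y)})\le n_1+2P\le20\kappa\eta\lambda_N\,\tau(y).\qquad\square$$
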